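\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Nested Sparse Approximation:\\ A Short Proof Using Polar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of vehicle-to-vehicle channels can exploit sparsity both among groups of coefficients and within each group. Beygi, Mitra, and Str\"om showed that the associated denoising problem is solved by an element-wise proximity operator followed by a group-wise one, for a class of regularizers that includes non-convex group penalties. We give a short proof of their theorem. In polar coordinates, one completion of the square shows that the best direction does not depend on the group penalty. The resulting formula describes the joint operator and both individual operators, and the nesting follows by substitution. No derivatives, subgradients, or convexity are used. The argument needs only two of the six original conditions and identifies all global minimizers.
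\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the delay-Doppler plane, a vehicle-to-vehicle channel consists of a few isolated reflections together with clusters of diffuse scattering. Beygi, Mitra, and Str\"om \cite{BMS} estimate such a channel by penalizing both individual coefficients and the Euclidean norms of groups of coefficients. Each iteration of their algorithm evaluates the proximity operator of the sum of the two penalties. Their main theorem \cite[Thm.~1]{BMS} makes this step inexpensive: one thresholds the elements, and then the groups. The group penalty may be non-convex, as are the smoothly clipped absolute deviation (SCAD) \cite{FanLi} and the minimax concave penalty (MCP) \cite{Zhang}.

Nested rules appeared earlier for convex hierarchical penalties \cite{Sprechmann,Jenatton} and for a particular non-convex shrinkage \cite{Chartrand}. The closest general result is due to Y.-L.~Yu \cite[Thms.~1 and 4]{Yu}, who proves the nesting for a convex radial function and a convex positively homogeneous function; see also \cite[Prop.~3.14]{Combettes} and the recent \cite[Prop.~1]{YuJin}. Yu's argument is the simplest earlier one that we know, and the proof in \cite{BMS} follows a similar plan. For a group penalty $g$ and an element penalty $E$, this plan has four steps. First, a separate lemma computes the proximity operator of $g$ and shows that it multiplies its input by some $\gamma\ge0$. Second, the subgradients of $E$ are shown to persist under this scaling. Third, two optimality conditions are added. Fourth, convexity turns the resulting stationary point into a minimizer. For non-convex $g$, the last step requires the convexity of $g+\frac12\|\cdot\|_2^2$.

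Herein, we observe that the first step suffices. If $E$ is carried along as one more term in that computation, the same lines yield the proximity operator of $g+E$, and the other three steps are not needed.

The tools are familiar. The proximity operator of a radial function is standard, see, \emph{e.g.}, \cite[Prop.~18]{Bertrand}. Radius and direction are separated in \cite[App.~A]{LiuPong} for the $l_1-l_2$ penalty, and in \cite[Thm.~2.3]{Jia} for penalties that are constant along rays. Huang and Yan \cite[Thm.~3.1]{HuangYan} solve a norm-constrained problem with a positively homogeneous penalty by normalizing its proximity operator, which is closely related to our Eq.~\eqref{eq:onlyE}. What we add is the use of a single polar formula for all three operators.

This paper makes two contributions:
\begin{enumerate}
\item The theorem of \cite{BMS}, including its formula for the group operator, is derived from one algebraic identity, Eq.~\eqref{eq:identity}. The only outside facts used are the Cauchy--Schwarz inequality and the extreme value theorem.
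\item The differentiability, subgradient, weak convexity, and parameter scaling conditions of \cite{BMS} are shown to be unnecessary, and the nesting is obtained as an equality of sets of global minimizers.
\end{enumerate}

Section~\ref{sec:result} states the result and Section~\ref{sec:concl} concludes. Appendix~\ref{app:conv} matches our conventions with those of \cite{BMS}. The whole proof is in Appendix~\ref{app:proof}.

\emph{Notation}: Vectors are boldface, $a[j]$ is the $j$-th entry of $\mat a$, and $x_+=\max\{x,0\}$. For a set of scalars $\mathcal T$ and a set of vectors $\W$, we write $\mathcal T\,\W=\{t\mat w: t\in\mathcal T,\ \mat w\in\W\}$, omitting braces around singletons. The regularization parameters $\lambda_g,\lambda_e$ of \cite{BMS} stay fixed and are suppressed.

\section{Jointly Sparse Estimation: The Nesting Result}\label{sec:result}

\subsection{Proximity Operator}
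\begin{defn}
The \emph{proximity operator} of $\phi:\R^n\to\R$ assigns to $\mat b\in\R^n$ the set
\begin{equation}
P_\phi(\mat b)=\argmin_{\mat a\in\R^n}\left\{\tfrac12\|\mat b-\mat a\|_2^2+\phi(\mat a)\right\}.
\end{equation}
For a set $\mathcal B$, we let $P_\phi(\mathcal B)=\bigcup_{\mat b\in\mathcal B}P_\phi(\mat b)$.
\end{defn}

\subsection{Optimality of Nested Thresholding}
Partition $\{1,\dots,N\}$ into non-empty groups $\mathcal I_1,\dots,\mathcal I_{N_g}$, and let $\mat a_i$ be the subvector of $\mat a\in\R^N$ indexed by $\mathcal I_i$. Given $\mat b\in\R^N$, the jointly sparse estimation problem is
\begin{equation}\label{eq:problem}
\min_{\mat a\in\R^N}\ \tfrac12\|\mat b-\mat a\|_2^2
+\sum_{i=1}^{N_g}f_g(\|\mat a_i\|_2)+\sum_{j=1}^{N}f_e(a[j]),
\end{equation}
where, as in \cite{BMS}, the functions $f_g,f_e:\R\to\R$ are continuous.

\medskip
\noindent\textbf{Assumption A:}
\begin{enumerate}[i.]
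\item $f_g$ is non-decreasing on $[0,\infty)$.
\item $f_e(\alpha x)=\alpha f_e(x)$ for all $\alpha>0$ and $x\in\R$.
\end{enumerate}
\medskip

These conditions are contained in items (i) and (vi) of Assumption~I of \cite{BMS}, so every pair of regularizers admitted there is admitted here. The second forces $f_e(0)=0$, and thus also holds for $\alpha=0$.

For a vector $\mat v$ of any length, put $g(\mat v)=f_g(\|\mat v\|_2)$ and $E(\mat v)=\sum_j f_e(v[j])$. Since $f_g$ is only ever applied to norms, we consider its scalar proximity operator on the half-line,
\begin{equation}\label{eq:T}
T(r)=\argmin_{t\ge0}\left\{\tfrac12(t-r)^2+f_g(t)\right\},\qquad r\in\R.
\end{equation}

\begin{thm}\label{thm:main}
Let Assumption A hold. A vector $\hat{\mat a}$ solves \eqref{eq:problem} if and only if $\hat{\mat a}_i\in P_{g+E}(\mat b_i)$ for $i=1,\dots,N_g$. These sets are non-empty, and
\begin{equation}\label{eq:nest}
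P_{g+E}(\mat b_i)=P_g\big(P_E(\mat b_i)\big).
\end{equation}
The two operators on the right are given by
\begin{align}
P_g(\mat v)&=T(\|\mat v\|_2)\,\frac{\mat v}{\|\mat v\|_2}\quad\text{for }\mat v\ne\mat 0,
\qquad P_g(\mat 0)=\{\mat 0\},\label{eq:group}\\
P_E(\mat v)&=\big\{\mat a:\ a[j]\in P_{f_e}(v[j])\text{ for all }j\big\}.\label{eq:element}
\end{align}
If $f_g$ is even, or more generally if $f_g(x)\ge f_g(0)$ for $x<0$, then $T(r)=P_{f_g}(r)$ for all $r\ge0$.
\end{thm}

Appendix~\ref{app:proof} contains the proof. Its idea is that $g$ is constant on each sphere about the origin, while $E$ is linear along each ray. The best direction is therefore the same on every sphere and for every $f_g$. The operator $P_E$ finds that direction, and $P_g$ then corrects the length.

\begin{rem}
In \cite{BMS}, Eq.~\eqref{eq:group} is written with $P_{f_g}$ in place of $T$. This presumes that $P_{f_g}$ sends positive numbers to non-negative ones, as it does for even $f_g$. Appendix~\ref{app:conv} shows that the two forms agree in every case in which the form in \cite{BMS} is valid.
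\end{rem}

\subsection{Sparsity-Inducing Regularizers}
For $f_e(x)=\lambda_e|x|$, Eq.~\eqref{eq:element} is soft-thresholding. Theorem~\ref{thm:main} allows it to be followed by the group rule of any non-decreasing $f_g$. Examples are SCAD and MCP, in their usual even forms and with any value of the concavity parameter, and $\lambda_g|x|^p$ for any $p>0$. Assumption A is also preserved when the penalties are multiplied by a positive step size.

\begin{rem}
The proof of \eqref{eq:nest} uses only the continuity and positive homogeneity of $E$. It therefore also covers non-convex and non-separable $E$ with these properties. In particular, it applies directly on $\mathbb C^n\cong\R^{2n}$ with $E(\mat v)=\sum_j f_e(|v[j]|)$, which is the case needed for channel estimation.
\end{rem}

\section{Conclusions}\label{sec:concl}
We have proved the nesting of the element-wise and group-wise proximity operators by comparing objective values in polar coordinates. Homogeneity of the element penalty separates the direction from the radius, and monotonicity of the group penalty keeps a vanishing group at zero. These two properties account for the theorem of \cite{BMS}, for convex and non-convex regularizers alike.

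\appendices

\section{Conventions on the Regularizers}\label{app:conv}
Theorem~\ref{thm:main} makes explicit three points that are implicit in \cite[Thm.~1]{BMS}. Nothing in this appendix is used in the proof.

\textbf{Uniqueness}: Assumption I of \cite{BMS} asks that $f_k(x)+\mu x^2$ be convex for some $\mu\le\frac12$, where $k\in\{e,g\}$. If $\mu<\frac12$, the scalar problems behind \eqref{eq:group} and \eqref{eq:element} are strictly convex, so \eqref{eq:nest} is an equality of single vectors. For $\mu=\frac12$, sets are needed. For instance, the MCP $f_g(x)=\int_0^{|x|}(\lambda-z)_+\,dz$ has $T(\lambda)=[0,\lambda]$.

\textbf{Negative arguments}: By \eqref{eq:group}, the formula with $P_{f_g}$ in place of $T$ is correct at $r=\|\mat v\|_2>0$ exactly when $P_{f_g}(r)=T(r)$, that is, when $P_{f_g}(r)$ is a non-empty subset of $[0,\infty)$. Assumption I alone does not ensure this. It admits $f_g(x)=\lambda\max\{x,x/2\}$, for which $T(r)=\{0\}$ but $P_{f_g}(r)=\{r-\lambda/2\}$ when $0<r<\lambda/2$. Eqs.~\eqref{eq:nest}--\eqref{eq:element} hold for such functions as well.

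\textbf{Zero padding}: In \cite{BMS}, group vectors are padded with zeros to length $N$. This changes no objective value, because $f_e(0)=0$. If the padded entries are also allowed to vary, Eqs.~\eqref{eq:nest}--\eqref{eq:element} remain true, since we prove them in every dimension. When $f_e\ge0$, those entries vanish at every minimizer: resetting non-zero ones to zero strictly lowers the quadratic term and raises neither penalty. When $f_e$ takes negative values, they are to be held at zero, as the definition of a group vector in \cite{BMS} prescribes.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
The objective in \eqref{eq:T} is continuous and tends to infinity with $t$, so $T(r)$ is non-empty. For $r\le0$ it is strictly increasing on $[0,\infty)$, and hence
\begin{equation}\label{eq:zero}
T(r)=\{0\}\qquad\text{for } r\le0 .
\end{equation}

\begin{lem}\label{lem:polar}
For $\mat b\in\R^n$, let $m$ be the maximum of the continuous function $s(\mat w)=\mat b^T\mat w-E(\mat w)$ on the unit sphere, and let $\W$ be the set of unit vectors attaining it. Then
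\begin{equation}\label{eq:polar}
P_{g+E}(\mat b)=T(m)\,\W .
\end{equation}
\end{lem}

\noindent\textbf{Proof}: Write $\mat a=t\mat w$ with $t\ge0$ and $\|\mat w\|_2=1$. Since $E(t\mat w)=tE(\mat w)$,
\begin{equation}\label{eq:identity}
\tfrac12\|\mat b-\mat a\|_2^2+g(\mat a)+E(\mat a)
=\tfrac12\big(\|\mat b\|_2^2-m^2\big)
+\Big[\tfrac12(t-m)^2+f_g(t)\Big]
+t\big(m-s(\mat w)\big).
\end{equation}
The bracket is smallest exactly when $t\in T(m)$. The last term is non-negative, and it vanishes exactly when $\mat w\in\W$ or $t=0$. Both conditions can be met at once, so together they characterize the minimizers. If $t=0$, the choice of $\mat w$ does not affect $\mat a$, and we may take $\mat w\in\W$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}: The zero function satisfies both parts of Assumption A, so Lemma~\ref{lem:polar} also applies with either penalty removed.

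Removing $g$ leaves $m$ and $\W$ unchanged and replaces $T(m)$ by $\{m_+\}$. Thus
\begin{equation}\label{eq:onlyE}
P_E(\mat b)=m_+\W .
\end{equation}
Removing $E$ and taking the input $r\mat u$, with $r\ge0$ and $\|\mat u\|_2=1$, gives
\begin{equation}\label{eq:onlyg}
P_g(r\mat u)=T(r)\,\mat u .
\end{equation}
Indeed, by the Cauchy--Schwarz inequality, the maximum of $r\mat u^T\mat w$ on the sphere is $r$. For $r>0$ it is attained only at $\mat w=\mat u$, and for $r=0$ the direction is immaterial by \eqref{eq:zero}. This proves \eqref{eq:group}. Substituting, we obtain
\begin{equation*}
P_g\big(P_E(\mat b)\big)
\overset{\eqref{eq:onlyE}}{=}P_g(m_+\W)
\overset{\eqref{eq:onlyg}}{=}T(m_+)\,\W
\overset{\eqref{eq:zero}}{=}T(m)\,\W
\overset{\eqref{eq:polar}}{=}P_{g+E}(\mat b).
\end{equation*}
This is \eqref{eq:nest}, and the set is non-empty because $T(m)$ and $\W$ are.

A sum of functions of disjoint sets of variables is minimized exactly when each summand is. Applied to the groups, this gives the decoupling of \eqref{eq:problem}; applied to the entries, it gives \eqref{eq:element}. Finally, if $t<0\le r$ and $f_g(t)\ge f_g(0)$, then $\frac12(t-r)^2+f_g(t)>\frac12r^2+f_g(0)$. Under the last hypothesis of the theorem, negative $t$ can therefore be discarded, and $P_{f_g}(r)=T(r)$. \hfill$\square$

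\end{document}
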